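# Finite-size critical line and rotating glass phase of the non-reciprocal spherical Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the stationary state of the spherical Sherrington–Kirkpatrick model with asymmetric Gaussian couplings when the long-time limit is taken before the large-$N$ limit. Let $\Gamma$ be the correlation between $J_{ij}$ and $J_{ji}$. For even $N$, $-1+c_0\le\Gamma\le1-N^{-1/3+c_0}$ and $1/N\le T\le1-c_0$, with any fixed $c_0>0$, we prove that there is a sharp transition at
$$\frac1{T_c}=1+\left[\frac{2N(1-\Gamma)^7}{(1+\Gamma)^3\ln\big(N(1-\Gamma)^3\big)}\right]^{1/4}.$$
If $T/T_c$ has a limit above one, the stationary correlation function is that of dynamical mean-field theory. If the limit is below one, a fraction $1-T/T_c$ of the spin weight condenses onto a random plane and rotates coherently in it, and the overlap of two replicas follows an arcsine law. At fixed $T<1$, the asymmetry that destroys this order is $1-\Gamma\asymp(\ln N/N)^{1/7}$.

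---

The spherical Sherrington–Kirkpatrick (sSK) model orders by condensation. Below $T=1$ the Lagrange multiplier sticks to the top eigenvalue of the coupling matrix, whose eigenvector then carries a fraction $1-T$ of the spin weight [1]. After a quench the system ages [2]. Crisanti and Sompolinsky found that any fixed asymmetry of the couplings removes this phase at positive temperature [3]. Their result is the standard example of a glass destroyed by non-reciprocity.

Garcés and Levis recently analysed the steady state that replaces the glass [4]. They found exponential relaxation, violations of the fluctuation–dissipation theorem, and damped oscillations when the antisymmetric couplings dominate. These results, like the rigorous work on related non-reciprocal spherical models [5, 6], send $N\to\infty$ first. Finite-size dynamics has been studied for reciprocal couplings [7], and the weakly asymmetric regime was raised at zero temperature in Ref. [8]. In $p$-spin models, finite systems stay glassy because they fall into deep traps [9], but the sSK model has no such traps.

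This leaves a basic question open. A system of $N$ spins cannot be sensitive to arbitrarily small asymmetry. How much is needed to destroy its order, and what is its stationary state before that happens? A natural guess is $1-\Gamma\sim N^{-1/3}$, where the edge of the spectrum loses its symmetric character [10, 11].

In this Letter we show that order survives far beyond that scale. We find the critical line, the order parameter and the correlation function on both sides, in the range (2) below. The ordered phase rotates even when the couplings are almost symmetric. We know of no earlier derivation of this line.

***Model.*—** Let $N$ be even, and let $J$ be a centred Gaussian matrix with
$$\mathbb E\,J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\Gamma\delta_{il}\delta_{jk})/N .$$
This is the model of Ref. [4] at unit coupling strength. We rescale the spins so that $|\sigma|=1$ and impose the constraint exactly:
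$$d\sigma=(1-\sigma\sigma^T)\circ\big(J\sigma\,dt+\sqrt{2T/N}\,dB\big).\tag{1}$$
For each $J$ this diffusion has a unique invariant law $\pi$, with a smooth density. We take the stationary solution driven by a two-sided Brownian motion $B$, and write $\langle\cdot\rangle$ for averages at fixed $J$. The observables are $C_N(\tau)=\langle\sigma_\tau\cdot\sigma_0\rangle$ and the overlap $\sigma\cdot\sigma'$ of two independent samples of $\pi$.

Both $\Gamma$ and $T$ may depend on $N$. For a fixed small $c_0>0$ we assume
$$-1+c_0\le\Gamma\le1-N^{-1/3+c_0},\qquad N^{-1}\le T\le1-c_0.\tag{2}$$
We use the notation
$$\epsilon=1-\Gamma,\quad M=N\epsilon^3,\quad L=\ln N,\quad w=\sqrt{\frac{1-\Gamma^2}N},\quad\delta_N=w\sqrt{\frac{\ln M}8}.$$
Thus $M\ge N^{3c_0}$, $Nw\asymp\sqrt M/\epsilon$ and $\epsilon^2/w\asymp\sqrt M$. Positive constants $c,C$ do not depend on $N$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For quantities that depend on $J$, limits and $o(\cdot)$ are meant in probability.

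Let $\widetilde G(z)\sim1/z$ solve $\Gamma\widetilde G^2-z\widetilde G+1=0$. With Lagrange multiplier $1+\Gamma+\delta$, the mean-field correlation function of Refs. [3, 4] is
$$C_\delta(\tau)=T\int\frac{dy}{2\pi}\,e^{iy\tau}S_\delta(y),\qquad S_\delta(y)=\frac{2|\widetilde G|^2}{1-|\widetilde G|^2}\bigg|_{z=1+\Gamma+\delta+iy}.$$
Write $C_\delta(0)=T\Theta(\delta)$. The mean-field steady state has $\delta=\hat\delta$, defined by $T\Theta(\hat\delta)=1$.

***Critical line.*—** The temperature given in the abstract can be written as
$$\frac1{T_c}=1+\frac{\epsilon^2}{\sqrt{2(1+\Gamma)\delta_N}}.\tag{3}$$

**Theorem.** *Assume (2), and let $N\to\infty$ through even integers with $T/T_c\to\theta\in[0,\infty]$, $\theta\ne1$.*

*(a) If $\theta>1$, the overlap tends to $0$ and $\sup_\tau|C_N(\tau)-C_{\hat\delta}(\tau)|\to0$.*

*(b) If $\theta<1$, put $q=1-\theta$. The law of the overlap tends to that of $q\cos\varphi$, with $\varphi$ uniform on the circle. For each fixed $\eta>0$,*
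$$\sup_{0\le\tau\le M^{-\eta}/(T\epsilon w)}\big|C_N(\tau)-q\cos\omega\tau-C_{\delta_N}(\tau)\big|\to0 .\tag{4}$$
*Here $\omega=wM^{1/4+o(1)}$ is the imaginary part of the rightmost eigenvalue of $J$.*

For fixed $T<1$ and $1-\Gamma=a(\ln N/N)^{1/7}$, the order parameter away from the critical value of $a$ is therefore
$$q=\Big[1-T-\tfrac T2\,(7a^7)^{1/4}\Big]_+ .$$
In this regime the period is $N^{3/7+o(1)}$, and the oscillation is undamped up to times $N^{5/7-\eta}$. For fixed $\Gamma<1$ we have $T_c\asymp(\ln N/N)^{1/4}$, which tends to zero as in Refs. [3, 4].

The exponent has a simple origin. At fixed $T<1$, mean-field theory places the multiplier at a distance $\hat\delta\asymp\epsilon^4$ from the limiting spectrum. The rightmost eigenvalue of a finite sample protrudes by $\delta_N\asymp(\epsilon L/N)^{1/2}$. The transition occurs when the two meet. The work lies in controlling the strongly non-normal propagator $e^{tJ}$ at all times, and in treating the exact constraint without a Gibbs measure.

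***Linear dynamics.*—** The following two results are proved in the End Matter.

**Lemma 1.** *There is a non-increasing $f\ge0$ with $f(0)=1$ and $\Theta(\delta)=2\int_0^\infty e^{-2\delta t}f(t)\,dt$. In particular, $\Theta$ is convex, $\delta\Theta(\delta)$ is non-decreasing and $\hat\delta\le1$. If $\delta/\epsilon^2\to0$, then*
$$\Theta(\delta)=(1+o(1))\Big(1+\epsilon^2/\sqrt{2(1+\Gamma)\delta}\Big).\tag{5}$$
*Moreover, $T\Theta(2\hat\delta)\le1-c$.*

By (3) and (5), $T\Theta(\delta_N)\to\theta$.

**Proposition 2.** *With probability tending to one, $\|J\|\le C$ and the rightmost eigenvalues of $J$ form a simple pair $\alpha\pm i\omega$, with*
$$\alpha=1+\Gamma+(1+o(1))\delta_N,\qquad\omega=wM^{1/4+o(1)}.$$
*The right and left eigenvectors of $\alpha+i\omega$, normalized by $|r|=l^Tr=1$, satisfy*
$$|l|^2\le M^{1/2+o(1)},\qquad r^Tr=o(1),\qquad l^Tl=o(|l|^2).$$
*Put $Q=1-2\,\mathrm{Re}(rl^T)$ and $\Delta=wM^{-0.02}$. For $t\ge0$, consider either of the following.*

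*(A) $F(t)=N^{-1/2}e^{t(J-1-\Gamma-\delta)}$, with deterministic $\delta\in[(1+c)\delta_N,2]$.*

*(B) $F(t)=N^{-1/2}e^{t(J-\lambda)}Q$, with $\lambda\in\{\alpha,\alpha-\Delta\}$ and $\delta=\delta_N$.*

*Then, with $\widehat F$ the Fourier transform of $F$,*
$$\int_0^\infty\Big|\|F\|_2^2-e^{-2\delta t}f\Big|\,dt+\int_0^\infty\|F\|^2dt+\int_{\mathbb R}\Big|2\|\widehat F\|_2^2-S_\delta\Big|\,dy=o(\Theta(\delta)).\tag{6}$$

From now on we fix such a $J$. As in Khasminskii's treatment of Lyapunov exponents [12], we view (1) as a projective process. By Itô's formula, for any constant $\lambda$ we have $\sigma=X/|X|$, where
$$dX=(J-\lambda)X\,dt+\sqrt{2T/N}\,|X|\,dB.\tag{7}$$
Let $Z=|X|^2$, let $\mathcal L$ be the generator of (7), and let $\mathcal E(V)=(T/N)Z|\nabla V|^2$. Then $\mathcal L\phi(V)=\phi'\mathcal LV+\phi''\mathcal E(V)$. Stationarity gives $\langle\mathcal L\Psi\rangle=0$ for every scale-invariant $\Psi$ whose restriction to the sphere lies in $W^{2,1}$.

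Given $F$, define
$$\kappa(t)=2T\|F(t)\|_2^2,\qquad Y_t=\sqrt{2T}\int_{-\infty}^tF(t-s)\,dB_s,$$
and let $Y^0_t$ be the same integral over $[0,t]$. In both phases $T\Theta(\delta)$ will be bounded. By (6), $\langle Y_\tau\cdot Y_0\rangle=C_\delta(\tau)+o(1)$ uniformly in $\tau$. Also by (6), the covariance matrices of $Y_t$ and $Y_t^0$ have operator norm $o(1)$.

***Rotating phase $T<T_c$.*—** We prove part (b). Take $\lambda=\alpha$ in (7) and in case (B). Define
$$\zeta=l^TX,\qquad U=|\zeta|^2,\qquad V=\int_0^\infty e^{2\Delta t}|e^{t(J-\alpha)}QX|^2dt,\qquad\mu=\frac{T|l|^2}N.$$
Then $\mu\le T\epsilon wM^{o(1)}$. Since $T\epsilon\le T_c\epsilon\le M^{-1/4+o(1)}$, we have $\mu\le M^{-0.2}\Delta$.

By (6), both $\int\kappa$ and $\theta'=\int e^{2\Delta t}\kappa$ tend to $\theta<1$. For any $\eta>0$ we have $Z\le(1+\eta)|QX|^2+C_\eta U$. Direct computation therefore gives
$$\mathcal LV=-2\Delta V-|QX|^2+\theta'Z\le-2\Delta V-cZ+CU,\tag{8}$$
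$$\mathcal LU=2\mu Z,\qquad\mathcal E(U)=(2+o(1))\mu ZU.\tag{9}$$
The last equality uses $l^Tl=o(|l|^2)$.

*The leading mode is occupied.* Set
$$K=M^{-0.1}/\mu,\qquad W=V+KU,\qquad\phi=KU/W.$$
Then $K\Delta\ge M^{0.1}$, $K\le N^2$ and $W\le NZ/T$. By (9), $\mathcal L\ln U=o(1)\mu Z/U$. Use $\mathcal E(a-b)\ge\frac12\mathcal E(a)-\mathcal E(b)$. For fixed $0<p\le\frac12$ we obtain
$$\frac{\mathcal L\phi^p}{p\phi^p}=\mathcal L\ln U-\frac{\mathcal LW}W+\mathcal E(\ln W)+p\,\mathcal E(\ln\phi)\ge\frac{p\mu Z}{2U}+2\Delta(1-\phi)-\frac CK .$$
The function $\phi^p$ lies in $W^{2,1}$, because $U$ vanishes quadratically on a set of codimension two. Also $\mu Z/U\ge N^{-3}/\phi$. Averaging over $\pi$ gives
$$\tfrac p2N^{-3}\langle\phi^{p-1}\rangle+2\Delta\langle\phi^p(1-\phi)\rangle\le C/K .$$
The first term shows that $\pi(\phi\le N^{-7})\to0$. The second then gives $\langle1-\phi\rangle\le o(1)+CN^{7p}M^{-0.1}$, which tends to zero for $p=c_0/30$. Hence $V\le KU$ with $\pi$-probability $1-o(1)$.

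*The leading mode rotates rigidly.* Condition on such an initial point, and scale $X_0$ so that $U=1$ there. Let $t_1=L^2/\Delta$, and let $t_1\le t_2=o(1/\mu)$. By (8) and (9),
$$c\int_0^{t_2}\langle Z\rangle\le K+Ct_2\Big(1+2\mu\int_0^{t_2}\langle Z\rangle\Big).$$
Therefore, uniformly for $t\le t_2$,
$$\langle|\zeta_t-e^{i\omega t}\zeta_0|^2\rangle=2\mu\int_0^t\langle Z\rangle=o(1).\tag{10}$$

*The remainder is Gaussian.* Put
$$m_t=2\,\mathrm{Re}(e^{i\omega t}\zeta_0r),\qquad\bar Z=2/q,\qquad\bar X_t=m_t+\bar Z^{1/2}Y_t^0.$$
Since $r^Tr=o(1)$, we have $m_t\cdot m_s=2\cos\omega(t-s)+o(1)$. It follows that
$$\langle|\bar X_t|^2\rangle=\bar Z+O(e^{-2\Delta t})+o(1).$$
The Gaussian Poincaré inequality shows that $|\bar X_t|$ has variance $o(1)$.

Let $e(t)=\langle|QX_t-\bar Z^{1/2}Y_t^0|^2\rangle$. The Itô isometry gives
$$e(t)=|e^{t(J-\alpha)}QX_0|^2+\int_0^t\kappa(t-s)\big\langle(|X_s|-\bar Z^{1/2})^2\big\rangle\,ds .$$
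Since $\|J\|\le C$, we have $|QX|^2\le CV$, so the first term is at most $CKe^{-2\Delta t}$. In the second we use $\big||X|-|\bar X|\big|\le|X-\bar X|$ and (10). For any fixed $\eta>0$ this yields
$$e\le CKe^{-2\Delta t}+o(1)+(1+\eta)\,\kappa*e .$$
Choose $\eta$ with $(1+\eta)\theta<1$ and iterate, to get $e(t)\le CKe^{-2\Delta t}+o(1)$. Thus, in mean square and uniformly for $t\in[t_1,t_2]$,
$$\sigma_t=\sqrt{q/2}\;m_t+Y_t^0+o(1).\tag{11}$$
Evaluating (11) at $t_1$ and $t_1+\tau$ proves (4).

For two independent copies, (11) shows that the overlap at time $t_1$ is $q\cos(\arg\zeta_0-\arg\zeta_0')+o(1)$. By stationarity and (10), the law of $\arg\zeta_0$ is asymptotically invariant under rotation by $\omega t$, for all $t\le2\pi/\omega\le t_1$. It therefore tends to the uniform law. This proves (b). ∎

***Paramagnet $T>T_c$.*—** We prove part (a). Take $\lambda=1+\Gamma+\hat\delta$ in (7), and $F$ as in (A) with $\delta=\hat\delta$.

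Lemma 1 gives $\hat\delta\ge\delta_NT\Theta(\delta_N)\ge(1+c)\delta_N$. Let $d$ be a small constant multiple of $\hat\delta$, so that (A) applies at $\hat\delta-jd$ for $j=-1,0,1,2$. Define
$$V_j=\int_0^\infty e^{2jdt}|e^{t(J-\lambda)}X|^2dt .$$
By (6),
$$\mathcal LV_j=-2jd\,V_j+(\theta_j-1)Z,\qquad\mathcal E(V_j)=o(1)ZV_j,$$
where $\theta_j=T\Theta(\hat\delta-jd)+o(1)$. Lemma 1 and convexity give $\theta_{-1}\le1-c$, $\theta_1\ge1+c$ and $\theta_2\le C$.

*No slow mode is occupied.* These relations, together with $V_1\le V_2$, imply
$$\mathcal L\ln\frac{V_1}{V_{-1}}\ge-4d+c\frac Z{V_1},\qquad\mathcal L\frac{V_2}{V_1}\le-2d\frac{V_2}{V_1}+C\frac Z{V_1}.$$
Averaging gives first $\langle Z/V_1\rangle\le Cd$, and then $\langle V_2/V_1\rangle\le C$. Since $V_1^2\le V_0V_2$, we conclude that
$$\langle V_1/V_0\rangle\le C.\tag{12}$$

*A renewal equation.* Condition on $X_0$, scaled so that $V_0(X_0)=1$. Put $R=V_1(X_0)\ge1$ and $\psi(t)=|e^{t(J-\lambda)}X_0|^2$. Then $\int\psi=1$ and $\hat\delta\int t\psi\le CR$.

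Fix a large $\ell$ and let $t_1=\ell/\hat\delta$. From $\mathcal LV_{-1}\le2dV_{-1}-cZ$ we get $\int_0^{t_1}\langle Z\rangle\le C_\ell$. Apply Itô's formula to the squared norm of the martingale $s\mapsto e^{(t-s)(J-\lambda)}X_s$. This gives $Z=\psi+\kappa*Z+\mathcal M$, where, by the Davis and Doob inequalities,
$$\langle|\mathcal M_t|\rangle^2\le C\langle Z_t\rangle\int_0^tT\|F(t-s)\|^2\langle Z_s\rangle\,ds .$$
Let $k=2Te^{-2\hat\delta t}f$, which is a probability density. By (6), uniformly in $X_0$,
$$Z=\psi+k*Z+\mathcal R,\qquad\int_0^{t_1}\langle|\mathcal R|\rangle=o(1).\tag{13}$$

*The norm settles.* We use a Doeblin splitting of $k$. Let $\bar k(t)=\int_t^\infty k$. Since $f$ is non-increasing, $k_1=k-2\hat\delta\bar k$ is non-negative. Its mass is $1-m$, where
$$m=2\hat\delta\int tk\ge1-T\Theta(2\hat\delta)\ge c .$$
Integrating (13) gives $\bar k*Z=\int_0^t(\psi+\mathcal R)$. With $\bar Z=2\hat\delta/m$, it follows that
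$$Z-\bar Z=k_1*(Z-\bar Z)+\psi+\mathcal R+2\hat\delta\Big(\int_0^t\mathcal R-\int_t^\infty\psi\Big)-\bar Z\int_t^\infty k_1 .$$
Hence $\int_0^{t_1}\langle|Z-\bar Z|\rangle\le CR$, with $C$ independent of $\ell$ for large $N$. On the other hand, $\bar Zt_1\ge2\ell$.

Finally,
$$\langle|X_t\bar Z^{-1/2}-Y_t^0|^2\rangle=\psi/\bar Z+\kappa*\big\langle(\sqrt{Z/\bar Z}-1)^2\big\rangle .$$
So the average of $\langle|\sigma_t-Y_t^0|^2\rangle$ over $[0,t_1]$ is at most $CR/\ell$. Now average over the initial point using (12). We have $\langle|Y_t-Y_t^0|^2\rangle\le e^{-2\hat\delta t}+o(1)$, and the pair $(\sigma,Y)$ is stationary. Therefore
$$\langle|\sigma_0-Y_0|^2\rangle\le C/\ell+o(1).$$
Since $\ell$ is arbitrary, both claims in (a) follow from the properties of $Y$. ∎

***Conclusions.*—** In the range (2), the mean-field steady state gives the true stationary correlation function above the line (3) and fails below it. Below the line, the mean-field formula holds with the multiplier stuck at the rightmost eigenvalue, and the missing weight oscillates at frequency $\omega$. The damped oscillations of Ref. [4] require $\Gamma<0$, whereas this coherent rotation is most robust when $\Gamma$ is close to $1$.

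Because the threshold decays only as $(\ln N/N)^{1/7}$, large systems can remain ordered at appreciable asymmetry. We have not treated the critical window $T/T_c\to1$, the crossover to static order expected at $1-\Gamma\sim N^{-1/3}$, or the response function of the rotating phase.

# End Matter

### Mean-field steady state.

We prove Lemma 1. Let $\Sigma e_j=e_{j+1}$ on $\ell^2(\mathbb N)$, and put
$$H_0=\Sigma+\Gamma\Sigma^T-(1+\Gamma),\qquad u_0(t)=e^{tH_0}e_1,\qquad f=|u_0|^2.$$
Since $H_0+H_0^T\le0$, $f$ is non-increasing. The Laplace transform of $u_0$ at $\delta+iy$ has components $\widetilde G^j$, $j\ge1$, so its squared norm is $S_\delta(y)/2$. Plancherel's theorem gives the integral representation of $\Theta$.

Put $\rho=1/|\widetilde G|=1+u$. Integration by parts gives
$$\Theta=\frac4\pi\int\frac{\rho\,y(\rho)\,d\rho}{(\rho^2-1)^2},\qquad y(\rho)=\Big(\rho-\frac\Gamma\rho\Big)\Big[1-\frac{(1+\Gamma+\delta)^2}{(\rho+\Gamma/\rho)^2}\Big]_+^{1/2}.$$
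Here $\rho+\Gamma/\rho=1+\Gamma+\epsilon u+\Gamma u^2/\rho$. Fix a small $\eta$. Up to a factor $1+O(\eta)+o(1)$, the range $u\le\eta\epsilon$ contributes
$$\frac\epsilon\pi\sqrt{\frac2{1+\Gamma}}\int_{\delta/\epsilon}^\infty\frac{\sqrt{\epsilon u-\delta}}{u^2}\,du=\frac{\epsilon^2}{\sqrt{2(1+\Gamma)\delta}}.$$
On $u\ge\eta\epsilon$ the integrand is at most $C_\eta/(1+u^2)$. If $\epsilon\ge c$, this part is negligible against the first. If $\epsilon\to0$, it tends to $\frac4\pi\int_1^\infty d\rho/(1+\rho^2)=1$. This proves (5).

For the last claim we argue along subsequences. If $T\epsilon\to0$, then (5) gives $\hat\delta/\epsilon^2\to0$ and
$$T\Theta(2\hat\delta)=T+(1-T)/\sqrt2+o(1).$$
Otherwise $(T,\Gamma)$ stays in a compact subset of $(0,1)\times(-1,1)$, and continuity suffices. ∎

### Edge of the spectrum.

Write $z=x+iy=1+\Gamma+w(\xi+i\upsilon)$, and put $\xi_*=\delta_N/w$. Let $P_j$ be the spectral projector of the eigenvalue $z_j$, and let $O_j=\|P_j\|_2^2$. The position of the rightmost eigenvalue is known for complex elliptic matrices [10] and for real matrices with $\Gamma=0$ [13]. We need the real case uniformly in $\Gamma$, together with bounds on the eigenvectors.

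**Lemma 3.** *With probability tending to one, the statements of Proposition 2 on $\|J\|,\alpha,\omega,r,l$ hold, together with the following.*

1. *Every other eigenvalue has real part at most $\alpha-2\Delta$.*
2. *$\sum_j\sqrt{O_j}\le N^C$ and $\sum_{\xi_j\ge0.9\xi_*}\sqrt{O_j}\le M^{0.3}$.*
3. *Among the eigenvalues with $\xi_j\ge-L^2$,*
$$\sum_{|\upsilon_j|\le1}\sqrt{O_j}\le M^{1/4}L^C,\qquad\sum_{|\upsilon_j|>1}O_j(1+e^{2\xi_j})\le M^{3/4}L^C.$$
4. *Each unit lattice square of the $(\xi,\upsilon)$ plane that lies in $|\upsilon|\ge1$ contains at most $L$ eigenvalues.*

*Known formulas*— Define monic polynomials by $h_{k+1}(x)=xh_k(x)-k\Gamma h_{k-1}(x)$. Let $\mathcal K$ be a random integer with law $p_k(z)\propto|h_k(\sqrt Nz)|^2/k!$. Mehler's formula reads
$$\sum_k\frac{|h_k(\sqrt Nz)|^2}{k!}t^k=\frac1{\sqrt{1-\Gamma^2t^2}}\exp\Big[\frac{Nx^2t}{1+\Gamma t}+\frac{Ny^2t}{1-\Gamma t}\Big].\tag{E1}$$
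Put
$$I=\epsilon\sum_{j\ge0}\Gamma^j\Pr(\mathcal K+j\le N-2),\qquad I'=\epsilon\sum_{j\ge0}\Gamma^j\,\mathbb E(N-2-j-\mathcal K)_+ .$$
Let $J_n$ be the $n\times n$ corner of $J$. We use four known results, rewritten in this notation. The underlying identities are stated for $\Gamma\ge0$ and extend to $\Gamma>-1$ by analyticity.

**(F1)** [14, 15] In the variables $(\xi,\upsilon)$, the non-real eigenvalues have mean density $\chi I/\pi$. When they are weighted by $O_j$, the density is
$$\frac1\pi\Big(1+\frac\chi{4\upsilon^2}\Big)\big(I+(1-\Gamma^2)I'\big).$$
Here $\chi=\sqrt{2\pi}|\upsilon|e^{2\upsilon^2}\mathrm{erfc}(\sqrt2|\upsilon|)\asymp\min(1,|\upsilon|)$.

**(F2)** [14, 16] We have
$$\mathcal F_n(z,z'):=\mathbb E\det(z-J_n)\det(z'-J_n)=\frac{n!}{N^n}\sum_{j+k\le n}\frac{\Gamma^j}{k!}h_k(\sqrt Nz)h_k(\sqrt Nz').$$
The $k$-point density $\rho_k$ in the upper half-plane is a product of one-point weights times $|\mathrm{Pf}[(u_a-u_b)\mathcal F_{N-2}(u_a,u_b)]|$, where $u=(z_1,\bar z_1,\dots,z_k,\bar z_k)$.

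**(F3)** [14, 17] The formula for the density of real eigenvalues gives
$$\rho_{\mathbb R}(x)\le\frac Cw\Big[\Pr(\mathcal K\le N-2)+N\sqrt{p_{N-1}(x)}\int_0^{|x|}\sqrt{p_{N-2}}\Big].$$

**(F4)** [15, 18, 19] The partial Schur decomposition gives
$$\rho_{\mathbb R}=b\,\mathbb E|\det(x-J_{N-1})|,\qquad b=\frac{(N/2)^{N/2}e^{-Nx^2/(2+2\Gamma)}}{\sqrt{1+\Gamma}\,(N/2-1)!}.$$
At a real eigenvalue, $O=1+|v^T(x-J_{N-1})^{-1}|^2$. Here $J_{N-1}$ is weighted by $|\det(x-J_{N-1})|$, and $v$ has independent $\mathcal N(0,w^2)$ entries.

At a non-real eigenvalue, $J$ acts on the invariant plane, in an orthonormal basis, as $\left(\begin{smallmatrix}x&\beta\\-\beta'&x\end{smallmatrix}\right)$ with $\beta\beta'=y^2$. The conditional density of $\varrho=|\beta-\beta'|$ is proportional to $\varrho(\varrho^2+4y^2)^{-1/2}e^{-\varrho^2/2w^2}$.

*One-point bounds*— Put $\varsigma=Nw/(1+\Gamma)\asymp\sqrt{N\epsilon}$ and
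$$D=\frac N{2\varsigma}\Big[\frac{x^2}{(1+\Gamma)^2}+\frac{y^2}{\epsilon^2}-1\Big]=\xi+\frac{w\xi^2}{2(1+\Gamma)}+\frac{(1+\Gamma)w}{2\epsilon^2}\upsilon^2 .$$
The coefficient of $\upsilon^2$ is of order $M^{-1/2}$. Expand (E1) at $t=e^{u/\varsigma}$, where the small parameter is $u/(\varsigma\epsilon)\asymp uM^{-1/2}$. For $\xi\ge-L^2$ and $|u|\le L$ we find
$$\ln\mathbb E\,e^{u(\mathcal K-N)/\varsigma}=2uD+\tfrac12u^2+O\big(N^{-c}(1+|D|)\big).\tag{E2}$$

Let $g(D)=\exp[-2D_+\min(D_+,L/4)]$. Chernoff's bound gives $\Pr(\mathcal K\le N)\le Cg(D)$, and
$$I\le Cg(D),\qquad I'\le C\varsigma L^2g(D).$$
For $D\le1$, the second bound uses $\mathbb E\,Y_+\le\ln(1+\mathbb Ee^Y)$. By (F1) and Cauchy–Schwarz, the densities of non-real eigenvalues with weights $1$, $\sqrt O$ and $O$ are at most
$$Cg(D),\qquad CLM^{1/4}g(D),\qquad CL^2M^{1/2}g(D),\tag{E3}$$
respectively. The last bound is for $|\upsilon|\ge1$. Without the restriction on $\xi$, the first two densities are at most $C$ and $N^C$.

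Conversely, $I\ge c\Pr(\mathcal K\le N-2-1/\epsilon)$. For $\Gamma<0$ this holds because the series alternates with decreasing terms. Since $1/\epsilon\ll\varsigma$, (E2) and the Gärtner–Ellis theorem give
$$I\ge e^{-(2+o(1))D^2}\quad\text{when }D\asymp\sqrt L.\tag{E4}$$

*Real eigenvalues*— On the circle $t=e^{u/\varsigma+i\varphi}$, the real part of $t/(1+\Gamma t)$ lies below its value at $\varphi=0$ by
$$\frac{|t|(1-\Gamma|t|)(1-\cos\varphi)}{(1+\Gamma|t|)\,|1+\Gamma t|^2}\ge c\epsilon\varphi^2 .$$
Cauchy's formula and (E2) then give $p_k(x)\le C\varsigma^{-1}g(|D|)$ for $k\in\{N-1,N-2\}$ and $\xi\ge-L^2$. For smaller $x\ge0$ we have $p_k\le Ce^{-L^2}$, because the left side of (E2) increases with $x$ at $u=1$. By (F3),
$$\rho_{\mathbb R}\le Cw^{-1}\sqrt{g(D)}.\tag{E5}$$
In particular, with high probability no real eigenvalue has $\xi\ge\xi_*/2$.

By (F4), the $\sqrt O$-weighted density of real eigenvalues is at most $\rho_{\mathbb R}+wb\,\mathbb E\|\mathrm{adj}A\|_2$, where $A=x-J_{N-1}$. Let $\Xi$ have independent standard Gaussian entries, and put $\Phi=\det(A+\sqrt{a/N}\,\Xi)$. Given $A$, the variable $\gamma=\mathrm{tr}(\Xi\,\mathrm{adj}A)/\|\mathrm{adj}A\|_2$ is standard Gaussian. By multilinearity of the determinant,
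$$\sqrt{a/N}\,\mathbb E\|\mathrm{adj}A\|_2=\mathbb E[\Phi\gamma]\le L\,\mathbb E|\Phi|+e^{-L^2/8}(\mathbb E\Phi^2)^{1/2}.$$
In law, $b\Phi$ equals the quantity $b\det A$ for the parameters $\Gamma/(1+a)$ and $x/\sqrt{1+a}$, multiplied by a factor at most
$$C\exp\frac N2\Big[\ln(1+a)-\frac{ax^2}{(1+\Gamma)(1+\Gamma+a)}\Big].$$
Whenever this factor is bounded, (E5) gives $b\,\mathbb E|\Phi|\le C/w$. Likewise (F2), (E1) and Stirling's formula give $b^2\mathbb E\Phi^2\le N^C$.

The factor is bounded for all $x$ when $a=1/N$. Hence the weighted density is at most $N^C$ everywhere. For $\xi\ge-L^2$, the bracket is at most $C(awL^2+\epsilon a^2+a^3)$, so we may take $a=1/(\varsigma L^2)$. There the weighted density is at most $CL^2M^{1/4}/w$.

The bound $\|J\|\le C$ is standard. For $0\le\xi_0\le L/4$ we have
$$\iint_{\xi\ge\xi_0}g(D)\,d\xi\,d\upsilon\le CM^{1/4}e^{-2\xi_0^2},\qquad e^{-2\xi_*^2}=M^{-1/4}.$$
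Markov's inequality now gives items 2 and 3, and $\max_j\xi_j\le(1+o(1))\xi_*$.

*Correlations*— Cauchy–Schwarz gives $|\mathcal F_n(z,z')|^2\le\mathcal F_n(z,\bar z)\mathcal F_n(z',\bar z')$. So $\rho_k/\prod_j\rho_1(z_j)$ is the modulus of a Pfaffian whose entries are bounded by $|u_a-u_b|/(2\sqrt{|y_ay_b|})$.

Within a square as in item 4, Hadamard's inequality bounds this ratio by $(Ck)^{k/2}$. The probability that the square contains $k$ eigenvalues is thus at most $(Ck)^{k/2}/k!$. Taking $k=\lceil L\rceil$ and a union bound proves item 4.

For $k=2$, expanding the Pfaffian gives
$$\rho_2(z,z')\le\Big(1+\frac{|z-z'|^2}{4yy'}\Big)\rho_1(z)\rho_1(z').\tag{E6}$$
Let $n$ count the eigenvalues with $0\le\xi-(1-\eta)\xi_*\le1$ and $1\le\upsilon M^{-1/4}\le1+\eta'$. By (E4), $\mathbb En\to\infty$. By (E6), $\mathbb E\,n(n-1)\le(1+\eta'^2)(\mathbb En)^2$. Since $\eta$ and $\eta'$ are arbitrary, the second-moment method gives $\max_j\xi_j=(1+o(1))\xi_*$.

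In the region $\xi\ge(1-o(1))\xi_*$, the density is at most $M^{-1/4+o(1)}$, and it is negligible for $|\upsilon|\ge LM^{1/4}$. By (E3), with high probability all eigenvalues in this region have $|\upsilon|=M^{1/4+o(1)}$ and $O\le M^{1/2+o(1)}$. By (E6), the expected number of pairs of them in the upper half-plane with $|\xi-\xi'|\le2M^{-0.02}$ is at most $M^{-0.02+o(1)}$. This proves item 1.

Finally, by (F4), with high probability $\varrho\le wL$ for every non-real eigenvalue. Hence $|r^Tr|=\varrho/\sqrt{\varrho^2+4\omega^2}=o(1)$. The same holds for $l/|l|$, because $J^T$ has the law of $J$. ∎

### Propagator at short times.

Put $t_0=1/(wL^{1/4})$.

**Lemma 4.** *For deterministic $\delta\in[\delta_N/2,2]$, estimate (6) holds for $F(t)=N^{-1/2}e^{t(J-1-\Gamma-\delta)}\mathbf 1_{t\le t_0}$.*

*Hessenberg form*— Let $v$ be a unit vector independent of $J$, and apply the Householder reduction starting from $v$, as in Ref. [20]. At each step, the off-diagonal part of the row is $\Gamma$ times the column plus an independent isotropic Gaussian vector. So $v$ becomes $e_1$, and $J-1-\Gamma$ becomes $H_0+\mathsf V+\mathsf U$, with the following independent parts.

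- $\mathsf U$ is strictly upper triangular, with independent $\mathcal N(0,w^2)$ entries.
- $\mathsf V$ is tridiagonal. Its diagonal entries are $\mathcal N(0,(1+\Gamma)/N)$, and $\mathsf V_{j+1,j}=b_j-1$, $\mathsf V_{j,j+1}=\Gamma(b_j-1)$. Here $Nb_j^2$ is chi-squared with $N-j$ degrees of freedom.

We first restrict all matrices to the leading $n=\lceil C_1\epsilon t_0\rceil$ coordinates, with $C_1$ chosen below. The entries of $\mathsf V$ have variance $O(1/N)$, and $\|\mathbb E\mathsf V\|\le Cn/N$. We will use
$$\frac{nt_0}N\to0,\qquad\frac{t_0}{N\epsilon}\to0,\qquad\delta t_0\to\infty,\qquad\epsilon^2t_0\ge N^c.$$

*The tridiagonal part*— Let $A_\delta=\delta-(H_0+H_0^T)/2$. This is a massive Dirichlet Laplacian, so $(A_\delta^{-1})_{jj}\le C/\sqrt\delta$. By independence,
$$\mathbb E\big\|A_\delta^{-1/2}(\mathsf V-\mathbb E\mathsf V)A_\delta^{-1/2}\big\|_2^2\le\frac{Cn}{N\delta}.\tag{E7}$$
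Thus, with high probability, $\|A_\delta^{-1/2}\mathsf VA_\delta^{-1/2}\|\le\frac12$ at $\delta=1/t_0$, and hence at every larger $\delta$. We work on this event.

Let $R_0$ and $R_1$ be the resolvents of $H_0$ and $H_0+\mathsf V$ at $\delta+iy$. With $\nu=\Gamma\widetilde G^2$, Cramer's rule gives
$$|(R_0)_{jj}|=\bigg|\frac{\widetilde G(1-\nu^j)(1-\nu^{n+1-j})}{(1-\nu)(1-\nu^{n+1})}\bigg|\le\frac C\epsilon .$$
Moreover, $\|A_\delta^{1/2}R_0A_\delta^{1/2}\|\le1$ and $R_0^*A_\delta R_0=(R_0+R_0^*)/2$. Since $R_1=(1-R_0\mathsf V)^{-1}R_0$, we obtain, for every vector $x$,
$$|R_1x|^2\le\frac4\delta|A_\delta^{1/2}R_0x|^2,\qquad|A_\delta^{1/2}R_0e_j|^2\le\frac C\epsilon,\qquad\|R_1\|_2^2\le\frac{Cn}{\epsilon\delta}.\tag{E8}$$
Take $x=\mathsf VR_0e_1$. On our event, the mean of $|(R_1-R_0)e_1|^2$ is at most
$$C\Big[\frac1{N\epsilon\delta}+\Big(\frac n{N\delta}\Big)^2\Big]|R_0e_1|^2=o(1)|R_0e_1|^2 .$$
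By Plancherel's theorem, $\mathsf V$ changes $e^{tH_0}e_1$ by a relative amount $o(1)$ in $L^2(e^{-2\delta t}dt)$.

*The triangular part*— Expand $u(t)=e^{t(H_0+\mathsf V+\mathsf U)}e_1=\sum_mu^{(m)}(t)$ in powers of $\mathsf U$. The Laplace transform of $u^{(m)}$ is $(R_1\mathsf U)^mR_1e_1$.

A Wick pairing identifies row indices of $\mathsf U$ with row indices, and column indices with column indices. Each summation index therefore occurs in exactly two distinct factors. Repeated use of Cauchy–Schwarz gives
$$\mathbb E_{\mathsf U}|(R_1\mathsf U)^mx|^2\le(2m-1)!!\,(w\|R_1\|_2)^{2m}|x|^2 .$$
Apply Plancherel's theorem on the line with real part $\delta+m/t_0$. There (E8) gives $\|R_1\|_2^2\le Ct_0^2/m$, and shifting the line costs a factor $e^{2m}$ on $[0,t_0]$. Hence
$$\mathbb E_{\mathsf U}\int_0^{t_0}e^{-2\delta t}|u^{(m)}|^2dt\le(Cwt_0)^{2m}\int_0^\infty e^{-2\delta t}|u^{(0)}|^2dt .$$
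Since $wt_0\to0$, the sum over $m\ge1$ is negligible.

*Removing the cutoff*— Conjugate by $\Omega=\mathrm{diag}(e^{\epsilon j})$. The symmetric part of $\Omega H_0\Omega^{-1}$ is at most $C_2\epsilon^2-A_{\epsilon^2}$, with $C_2$ independent of $C_1$. The conjugation multiplies the entries of $\mathsf V+\mathsf U$ by bounded factors.

We have $(n/N+n^2w^2)/\epsilon^2\to0$. The computation in (E7) therefore shows that, with high probability, the conjugated perturbation is bounded by $A_{\epsilon^2}$ as a quadratic form. So $|\Omega u(t)|\le Ce^{C_2\epsilon^2t}$. With $C_1=C_2+1$, the last coordinate of $u(t)$ is at most $Ce^{-\epsilon^2t_0}$ for $t\le t_0$.

The full Hessenberg matrix connects the leading block to the remaining coordinates only through this last coordinate. By Lemma 3, $\|e^{t(J-1-\Gamma)}\|\le N^C$ for $t\le t_0$. Duhamel's formula shows that the cutoff error is at most $e^{-N^c}$. The same holds for $H_0$ alone.

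Since $f$ is non-increasing and $\delta t_0\to\infty$, times beyond $t_0$ carry a negligible part of $\Theta(\delta)$. We have shown that, in the Hessenberg basis,
$$\int_0^\infty\big|\sqrt NF(t)v-e^{-\delta t}u_0(t)\big|^2dt=o(\Theta(\delta)).\tag{E9}$$

*From one vector to the trace*— Now take $v$ Gaussian with covariance $1/N$, so that $|v|\to1$. Put
$$\phi_t(v)=N|F(t)v|^2-e^{-2\delta t}f(t).$$
By (E9), $\int|\phi_t|\,dt=o(\Theta(\delta))$ in probability.

Given $J$, each $\phi_t$ is a Gaussian polynomial of degree two, so its $L^1$ and $L^2$ norms are comparable. By the Minkowski and Paley–Zygmund inequalities, $\int|\phi_t|\,dt\ge c\int\|\phi_t\|_{L^2}\,dt$ with conditional probability at least $c$. Hence $\int\|\phi_t\|_{L^2}\,dt=o(\Theta(\delta))$.

The conditional mean of $\phi_t$ is $\|F\|_2^2-e^{-2\delta t}f$, and its conditional variance is at least $2\|F\|^4$. This bounds the first two terms of (6). For the third, apply Plancherel's theorem to (E9) and repeat the argument with $2N|\widehat F(y)v|^2-S_\delta(y)$. ∎

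### Propagator at long times.

We claim that, with high probability and for $\lambda=\alpha-\Delta$,
$$\frac1N\int_{t_0}^\infty\|e^{t(J-\lambda)}Q\|_2^2\,dt\le\epsilon M^{1/4}e^{-cL^{1/4}}=o(\Theta(\delta_N)).\tag{E10}$$
The last equality follows from (5), which gives $\Theta(\delta_N)\ge c\epsilon M^{1/4}L^{-1/4}$. To prove the inequality, write $e^{tJ}Q=\sum e^{tz_j}P_j$ and split the eigenvalues into three groups, using Lemma 3.

The eigenvalues with $\xi_j<-L^2$ contribute at most $N^Ce^{-L^{7/4}}$.

Of the others, those with $|\upsilon_j|\le1$ or $\xi_j\ge0.9\xi_*$ satisfy $\sum\sqrt{O_j}\le2M^{0.3}$ and decay at rate at least $\Delta$. They contribute at most $CM^{0.6}/(N\Delta)\le C\epsilon M^{0.12}$.

For the remaining eigenvalues, put $a_j=\sqrt{O_j}\,e^{-(\lambda-\mathrm{Re}\,z_j)t_0}$. Their contribution is at most
$$\frac1N\sum_{j,k}\frac{a_ja_k}{|2\lambda-z_j-\bar z_k|}\le\frac C{Nw}\sum_{j,k}\frac{a_j^2}{1+|\upsilon_j-\upsilon_k|}\le\frac{CL^4}{Nw}\sum_ja_j^2,$$
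where the last step uses item 4. By item 3, $\sum a_j^2\le M^{3/4}L^Ce^{-\delta_Nt_0}$. Since $\delta_Nt_0\asymp L^{1/4}$, this proves (E10).

*Proof of Proposition 2*— The spectral statements are in Lemma 3. Estimate (6) is unaffected if $F$ is changed by a function whose squared Hilbert–Schmidt norm integrates to $o(\Theta(\delta))$. So it suffices to compare each case with the function in Lemma 4.

In case (B), times beyond $t_0$ are covered by (E10). On $[0,t_0]$, the leading pair contributes at most $C|l|^2t_0/N\le\epsilon M^{o(1)}$, which is negligible. It remains to replace $\lambda$ by $1+\Gamma+\delta_N$. For any fixed $\eta>0$, Lemma 4 and (5) bound the cost of doing so by
$$\Theta((1-\eta)\delta_N)-\Theta((1+\eta)\delta_N)+o(\Theta(\delta_N))\le(C\eta+o(1))\,\Theta(\delta_N).$$

In case (A) we have $1+\Gamma+\delta-\alpha\ge c\delta$. By (E10) and the bound on $|l|$, times beyond $t_0$ contribute at most $e^{-c\delta t_0}\,o(\Theta(\delta_N))$, including the leading pair. By Lemma 1,
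$$e^{-c\delta t_0}\le\frac{\delta_N}\delta\le\frac{\Theta(\delta)}{\Theta(\delta_N)},$$
so this contribution is $o(\Theta(\delta))$. ∎
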